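# Consensus on Code without Overlap Is Equivalent to Obfuscation, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus sampling limits what unsafe models can hide in an output, but it abstains unless the safe models give comparable probability to the same strings. We ask what is possible for code, where models can agree on behavior without ever agreeing on text. Our programs are circuits with lookup tables, the number $k$ of models is constant, and receivers of hidden messages have polynomial size. An efficient aggregator is *faithful* if it turns any $k$ equivalent $n$-bit programs into an equivalent program.

Assuming one-way functions, we prove an all-or-nothing theorem. If some faithful aggregator prevents one unsafe model from transmitting a random message of $n-n^{0.67}$ bits, except with negligible probability, then indistinguishability obfuscation (iO) exists. Conversely, iO gives an aggregator that leaks nothing to such receivers and needs no overlap, provided a safe majority of the models agree input by input. Merely improving by a constant on the success probability $1/k$ allowed by a random choice of model already gives witness encryption for NP. The main step is a security amplification theorem, with polynomial loss, for obfuscators that may reveal almost their entire input.

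## 1 Introduction

A model that writes code has enormous freedom in how it writes it. A misaligned model can use that freedom to encode a password, part of its weights, or instructions for another model. The program can be perfectly correct, so neither testing nor formal verification closes this channel.

Kalai, Kalai and Zamir [18] defend against such risks by aggregating $k$ models, an unknown subset of which is safe. Their consensus sampler raises the probability of any set of outputs by at most a factor $R$ over the safe models, and so leaks at most $\log(R+1)$ bits. To return an answer, however, it needs the safe distributions to *overlap*. They identify this as a central obstacle, and propose looking for a canonical distribution toward which models could be steered.

Code is a natural place to look. Two models asked for the same function will rarely produce the same text, but they may well produce the same behavior. We therefore study the following question: *can agreement on behavior replace overlap?* The simplest case already defeats the sampler of [18]. If the models deterministically return $k$ different programs for one function, and even one model may be unsafe, it abstains for every $R$.

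There is an expensive solution. Combine the programs by majority vote and apply indistinguishability obfuscation (iO). Obfuscations of equivalent programs look alike, so they form a canonical distribution as far as any efficient observer can tell.

One would hope for something cheaper, because the safety problem appears much easier than obfuscation in two ways. First, the aggregator has help: most of its inputs come from safe models. Second, it may leak. The guarantee of [18] tolerates $\log(R+1)$ bits, and even halving the capacity of the channel would be useful. Paraphrasing, compiling, or splicing several programs together might plausibly achieve that much.

Our main result is that neither relaxation makes the problem easier.

> **Main theorem (informal; Theorems 4.1 and 6.2).** Assume one-way functions exist, and fix $k$ and $2/3<\theta<1$. Consider polynomial-time aggregators that turn any $k$ equivalent $n$-bit programs into an equivalent program, where programs are circuits with lookup tables. Against polynomial-size senders and receivers, the following are equivalent.
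>
> 1. Some aggregator stops one unsafe model from sending $n-n^\theta$ random bits, except with negligible probability.
> 2. Some aggregator stops it from sending any information.
> 3. iO exists.

The first condition is very weak. It allows the aggregator to publish 99% of every input verbatim, so that outputs on different inputs are trivially distinguishable. Nevertheless, one call to such an aggregator suffices to obfuscate any program.

The idea is to give the aggregator a program that consists almost entirely of a large table $u$ whose contents never affect its behavior. The program takes a *ticket* as input, combines it with $u$ to unlock a circuit, and runs that circuit. We choose the ticket only after the aggregator has finished. In the security proof, each ticket unlocks one of two equivalent circuits, according to a parity of $u$ that the ticket names. Anyone who can tell which circuit is running can therefore predict parities of $u$, and we turn such a predictor into a receiver for a message that fills nearly the whole table.

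**Contributions.** We provide (a) a construction of iO from one-way functions and any faithful aggregator that blocks messages of $n-n^\theta$ bits; (b) the resulting equivalence, under which computational robustness with $R=2^{n-n^\theta}$ can be improved to $R=1$; and (c) a quantitative version showing that, against one unsafe model, beating the uniform mixture by a constant gives weak obfuscation and witness encryption. The case $k=1$ of (a) is a converse to the theorem of Barak et al. [4] that iO removes software watermarks.

**Limitations and costs.** The results are asymptotic. Although iO follows from well-studied assumptions [17], known constructions are far from practical. Our leakage guarantee is computational, whereas that of [18] is information-theoretic. The reduction applies to aggregators that preserve the behavior of arbitrary programs exactly. It does not cover tools restricted to a special class of programs.

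**Organization.** Section 2 gives definitions and Section 3 the easy direction. Sections 4 and 5 construct and analyze the obfuscator. Section 6 derives the equivalence, Section 7 discusses earlier work, and Section 8 concludes.

## 2 Notation and Cryptographic Assumptions

Fix constants $1\le a\le k$. At most $a$ of the $k$ models are arbitrary and the rest are safe. Let $h=\lceil k/a\rceil$. The case $k=a=1$ describes a tool that rewrites a single untrusted program. Logarithms are base 2, and $\oplus$ and $\langle\cdot,\cdot\rangle$ are over $\mathbb F_2$. Efficient algorithms run in probabilistic polynomial time. All security notions, including one-wayness, are against polynomial-size circuits.

**Programs.** A program is a Boolean circuit that may contain *table gates*. A table gate stores a bit matrix and returns the row addressed by its input. The *length* of a program is the number of bits in its description. We use any standard encoding that allows padding and stores tables verbatim. Thus a program with $m$ wires and $B$ table entries has length at most $B+O(m\log m)$. Programs are *equivalent* if they compute the same function.

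**Definition 2.1 (Faithful aggregator).** An aggregator is an efficient algorithm $\mathcal A$ that takes $k$ programs of length $n$ and returns a program or $\bot$. It is *faithful* if, whenever all $k$ inputs are equivalent, it returns a program equivalent to them except with negligible probability.

Any efficient sampler in the oracle model of [18] gives an aggregator when run on deterministic models. Considering only such models, and only equivalent programs, weakens the hypothesis of our main theorem.

**Definition 2.2 (Covert channel).** An $L$-bit channel at length $n$ consists of a set $B\subseteq[k]$ with $|B|\le a$, programs $P_i$ for $i\notin B$, and circuits $\mathsf{Enc}$ and $\mathsf{Dec}$. These $P_i$, and the programs $\mathsf{Enc}(\mu)$ for all $\mu\in\{0,1\}^L$, must be equivalent and of length $n$. The channel's *success* is
$$\Pr\bigl[\mathsf{Dec}(\mathcal A(P_1,\dots,P_k))=\mu\bigr],$$
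where $\mu$ is uniform and $P_i=\mathsf{Enc}(\mu)$ for $i\in B$. We say that $\mathcal A$ *holds $L(n)$-bit channels to $\sigma$* if every polynomial-size family of such channels has success at most $\sigma+\mathrm{negl}(n)$.

For example, the uniform mixture returns a random one of its inputs. It is faithful, and every channel has success at most $a/k+2^{-L}$ against it.

**Definition 2.3 (Obfuscator).** An obfuscator is an efficient algorithm $\mathcal O$ that maps each program of length $\lambda$ to an equivalent program, except with negligible probability. It has *advantage at most $\delta$* if, for every sequence of equivalent pairs $C_0,C_1$ of length $\lambda$ and every polynomial-size $D$,
$$\bigl|\Pr[D(\mathcal O(C_1))=1]-\Pr[D(\mathcal O(C_0))=1]\bigr|\le\delta+\mathrm{negl}(\lambda).$$
An *iO* is an obfuscator with $\delta=0$.

This is the usual notion for circuits: short programs can be padded to any security parameter, and table gates can be replaced by ordinary gates at polynomial cost.

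**Tools.** The reduction uses two classical results.

*Commitments* [14, 20]. If one-way functions exist, there is a polynomial-time commitment $\mathsf{Com}_\omega(z;r)$ to strings $z\in\{0,1\}^\lambda$, with a public string $\omega$ and randomness $r$ of length $\mathrm{poly}(\lambda)$. For every $\omega$, commitments to any two strings are computationally indistinguishable. All but a $2^{-\lambda}$ fraction of strings $\omega$ are *binding*: no commitment opens to two different strings.

*Goldreich–Levin* [11]. Given $\varepsilon>0$ and oracle access to $G:\{0,1\}^m\to\{0,1\}$, a randomized algorithm outputs a list in time $\mathrm{poly}(m,1/\varepsilon)$. Any fixed $z$ with $\mathbb E_w(-1)^{G(w)\oplus\langle z,w\rangle}\ge\varepsilon$ is on the list with probability at least $1/2$.

## 3 Warm-up: vote, then obfuscate

We first show what obfuscation achieves, by combining $N$-version programming [3] with the use of iO to erase watermarks [4]. In this section the models are arbitrary distributions $p_1,\dots,p_k$ over programs of length $n$ with the same numbers of input and output bits. Only samples are needed.

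Fix a default output value $\mathsf{err}$. Let $\mathrm{Maj}$ return the value taken by more than half of its arguments, or $\mathsf{err}$ if there is none.

> **Algorithm 1: Consensus on behavior**
>
> **Inputs:** models $p_1,\dots,p_k$ and a margin $\gamma\ge1/\mathrm{poly}(n)$.
>
> 1. Draw $N=\lceil n/\gamma^2\rceil$ independent programs $C_{i1},\dots,C_{iN}$ from each $p_i$.
> 2. Form $V(x)=\mathrm{Maj}_{i\le k}\,\mathrm{Maj}_{r\le N}\,C_{ir}(x)$, padded to a length determined by $n$ and $N$.
> 3. Return $\mathrm{iO}(V)$.

For a set $F$ of forbidden input–output pairs, none with output $\mathsf{err}$, let $U_F$ be the set of programs $C$ such that $(x,C(x))\in F$ for some $x$. This models a vulnerability, however hard its trigger is to find.

**Theorem 3.1 (Consensus without overlap).** Assume iO exists. Let $q$ be the output distribution of Algorithm 1, and let $S\subseteq[k]$ have $|S|>k/2$.

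(a) For every $F$, $\;q(U_F)\le2\sum_{i\in S}p_i(U_F)+\mathrm{negl}(n)$.

(b) Suppose some function $f$ satisfies $\Pr_{C\sim p_i}[C(x)=f(x)]\ge\frac12+\gamma$ for all $x$ and all $i\in S$. Then the output computes $f$ except with negligible probability. Moreover, $q$ is computationally indistinguishable from a distribution that depends only on the models in $S$.

*Proof.* (a) Suppose $(x,V(x))\in F$. More than half of the inner majorities equal $V(x)$, and one of these belongs to some $i\in S$. Hence more than half of the samples from $p_i$ lie in $U_F$. By Markov's inequality this has probability at most $2p_i(U_F)$. Sum over $S$ and add the obfuscator's error probability.

(b) There are at most $2^n$ inputs. By Hoeffding's inequality, the inner majority equals $f(x)$ for all $x$ and all $i\in S$, except with probability $k2^ne^{-2\gamma^2N}\le k2^{-n}$. In that event $V$ computes $f$, whatever the other models do.

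The same holds for the program $V'$ obtained when every model outside $S$ is replaced by the constant program $\mathsf{err}$. Since $V$ and $V'$ have equal length, their obfuscations are indistinguishable, by averaging over the pair $(V,V')$. ∎

The hypothesis of (b) concerns one input at a time. Every sampled program may have its own bugs, and the safe models may have disjoint supports.

## 4 From Consensus to Obfuscation

We now prove that obfuscation is necessary for a far weaker guarantee. Write $L_\theta(n)=\lfloor n-n^\theta\rfloor$.

**Theorem 4.1 (Amplification).** Assume one-way functions exist. Fix constants $2/3<\theta<1$ and $\sigma\ge0$. If some faithful aggregator holds $L_\theta(n)$-bit channels to $\sigma$, then there is an obfuscator with advantage at most $\lceil k/a\rceil\,\sigma$. In particular, if $\sigma=0$ then iO exists.

This section gives the construction, and Section 5 proves its security. Throughout, $\lambda$ is the length of the program being obfuscated and is sufficiently large. The parameter $t=\mathrm{poly}(\lambda)$ is a power of two, fixed in Lemma 4.3. The indices $g,j,\ell$ range over $[t]$.

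**Locks.** Let $C_0,C_1\in\{0,1\}^\lambda$ describe equivalent programs, and put $d=C_0\oplus C_1$. To sample a *lock for $(C_0,C_1)$*, choose

- a uniform bit $c$;
- independent uniform strings $\alpha_{g\ell},\beta_{gj}\in\{0,1\}^\lambda$;
- strings $\rho_1,\dots,\rho_t\in\{0,1\}^\lambda$, uniform subject to $\bigoplus_g\rho_g=C_c$.

The lock's public part $K$ is a list of $3t^2$ commitments with independent randomness. It contains one to $\beta_{gj}$ for each $(g,j)$, and one to $\alpha_{g\ell}\oplus wd$ for each $(g,\ell)$ and each $w\in\{0,1\}$.

**Keys.** Every $u\in\{0,1\}^{t\times t\times t}$ gives a *key* $(u,\tau)$, where
$$\tau_{gj}=\rho_g\oplus\beta_{gj}\oplus\bigoplus_\ell u_{gj\ell}\,\alpha_{g\ell}. \tag{1}$$
We view $u$ as $t$ tables, with $u_{gj}\in\{0,1\}^t$ the $j$th row of table $g$. A key has $t^3$ free bits and only $t^2\lambda$ others.

**Tickets.** A *selector* is a pair $(J,W)$ with $J=(j_1,\dots,j_t)\in[t]^t$ and $W\in\{0,1\}^{t\times t}$. Its *ticket* $T$ contains the selector, the strings
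$$X_g=\beta_{gj_g},\qquad Y_{g\ell}=\alpha_{g\ell}\oplus W_{g\ell}\,d, \tag{2}$$
and the randomness of the corresponding commitments. A string in this format is *valid for $K$* if it correctly opens the commitments named by its selector. A key and a ticket are combined by
$$\mathsf{Unlock}(u,\tau,T)=\bigoplus_g\Bigl(\tau_{gj_g}\oplus X_g\oplus\bigoplus_\ell u_{gj_g\ell}\,Y_{g\ell}\Bigr).$$
Let $u_J\in\{0,1\}^{t\times t}$ be the matrix whose $g$th row is $u_{gj_g}$.

**Lemma 4.2 (Unlocking).** If $\omega$ is binding, then for every key and every valid $T$ with selector $(J,W)$,
$$\mathsf{Unlock}(u,\tau,T)=C_b,\qquad\text{where } b=c\oplus\langle u_J,W\rangle .$$

*Proof.* Binding forces the strings in $T$ to satisfy (2). Substituting (1) and (2), the $\alpha$'s and $\beta$'s cancel, leaving
$$\mathsf{Unlock}(u,\tau,T)=\bigoplus_g\rho_g\;\oplus\;\langle u_J,W\rangle\,d. \tag{3}$$
This equals $C_c\oplus\langle u_J,W\rangle(C_0\oplus C_1)=C_b$. ∎

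**The programs given to the aggregator.** Two keys to one lock could reveal both $C_0$ and $C_1$, so we use a separate lock for each of several possible coalitions. Partition $[k]$ into blocks $B_1,\dots,B_h$ of size at most $a$, and take $h$ locks with public parts $K_1,\dots,K_h$. For a key $(u,\tau)$ to lock $v$, define the program $P_v$ on input $(T_1,\dots,T_h,x)$ as follows.

1. If any $T_{v'}$ is invalid for $K_{v'}$, output the zero string.
2. Otherwise, use a universal circuit to run the program $\mathsf{Unlock}(u,\tau,T_v)$ on $x$.

Thus $P_v$ contains the public parts of all the locks, but only one key.

**Lemma 4.3 (Length).** There are $t=\mathrm{poly}(\lambda)$ and $n=\mathrm{poly}(\lambda)$, with $t\ge3\lambda$, such that every $P_v$ can be padded to length $n$ and
$$t(t-\lambda)^2\ge L_\theta(n).$$

*Proof.* Store $u$ in $t$ table gates, with $t^3$ entries in total. The program reads one row from each.

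Everything else takes $t^2\,\mathrm{poly}(\lambda)$ wires. Indeed, the program stores $3ht^2$ commitments and $t^2$ strings $\tau_{gj}$, selects among them, checks $h(t+t^2)$ openings, adds $O(t^2)$ strings, and runs one universal circuit. So there is a constant $\kappa\ge1$, independent of $t$, such that the length is at most $n:=t^3+t^2\lambda^\kappa$ whenever $\log t\le\lambda$.

Let $t$ be the least power of two with $t^{3\theta-2}\ge3\lambda^\kappa$. Since $0<3\theta-2<1$, this $t$ is polynomial in $\lambda$ and at least $3\lambda$. Finally,
$$t(t-\lambda)^2\ge t^3-2t^2\lambda\ge n-3t^2\lambda^\kappa\ge n-t^{3\theta}\ge n-n^\theta.\qquad∎$$

**Lemma 4.4 (Keys do not affect behavior).** Suppose $\omega$ is binding and each lock is for a pair in $\{C_0,C_1\}^2$. Then the programs $P_v$, for all $v$ and all keys, are equivalent.

*Proof.* By Lemma 4.2, each outputs $C_0(x)=C_1(x)$ if all the tickets are valid, and zero otherwise. Validity depends only on $K_1,\dots,K_h$. ∎

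> **Algorithm 2: Obfuscation from an aggregator $\mathcal A$**
>
> **Input:** a program $C$ of length $\lambda$.
>
> 1. Sample $\omega$ and $h$ independent locks for the pair $(C,C)$.
> 2. For each lock $v$, choose a uniform $u$ and build $P_v$ from the resulting key.
> 3. Run $\mathcal A$, placing $P_v$ in every position of $B_v$. Call the result $Q$.
> 4. For each lock $v$, choose a uniform selector and form its ticket $T_v$.
> 5. Return $Q(T_1,\dots,T_h,\cdot)$ with the tickets hardwired, or $\bot$ if $Q$ is not a program of this form.

By Lemma 4.3 the algorithm is efficient. By Lemma 4.4 and faithfulness, its output is equivalent to $C$ except with negligible probability. It is therefore an obfuscator.

## 5 Security properties

The analysis has three steps. We show that one key and one ticket reveal only the circuit that they unlock. We then give a code that can be decoded from weak predictions of the parities $\langle u_J,W\rangle$. Together these turn a distinguisher for Algorithm 2 into a covert channel through $\mathcal A$.

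### 5.1 One key and one ticket

The *view* of a lock is $(K,u,\tau,T)$, for a uniform $u$ and the ticket $T$ of a uniform selector. The next lemma gives the observer the entire key, so it assumes nothing about what $\mathcal A$ hides.

**Lemma 5.1 (Simulation).** Fix any $\omega$. In a lock for $(C_0,C_1)$, the bit $b=c\oplus\langle u_J,W\rangle$ is uniform. Conditioned on either value of $b$, the view is computationally indistinguishable from the view of a lock for $(C_b,C_b)$.

*Proof.* Since $c$ is uniform and independent of $(u,J,W)$, so is $b$. Fix $u,J,W$ and $b$, which also fixes $c$.

Equations (1) and (2) define a map $(\alpha,\beta,\rho)\mapsto(Y,\tau,X)$ on tuples of $2t^2+t$ strings. This map is a bijection. We recover $\alpha$ from $Y$, then each $\rho_g$ from $\tau_{gj_g}$ and $X_g$, and then every $\beta_{gj}$ from $\tau_{gj}$. By (3), the map carries the constraint $\bigoplus_g\rho_g=C_c$ to the constraint $\mathsf{Unlock}=C_b$.

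Hence, given $b$, the triple $(u,J,W)$ is uniform, and $(Y,\tau,X)$ is uniform subject to $\mathsf{Unlock}=C_b$. The same calculation with $d=0$ gives exactly this distribution in a lock for $(C_b,C_b)$.

The opened commitments and their randomness are generated from $X$ and $Y$ in the same way in both experiments. The randomness of each unopened commitment is independent and appears nowhere else. By hiding, these polynomially many commitments can be replaced one at a time by commitments to zero. After doing so in both experiments, the views have the same distribution. ∎

### 5.2 From parities to messages

For a Boolean function $G$ on selectors, define
$$\mathrm{corr}(G,u)=\mathbb E_{J,W}\,(-1)^{G(J,W)\oplus\langle u_J,W\rangle}.$$

**Lemma 5.2 (Decoding).** Let $t\ge3\lambda$ and $8e^{-\lambda}\le\eta\le1$. There are algorithms $\mathsf{Code}$ and $\mathsf{Decode}$, which share a random string and run in time $\mathrm{poly}(t,1/\eta)$, with the following properties for every message $\mu$ of $t(t-\lambda)^2$ bits.

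(a) The table $u=\mathsf{Code}(\mu)$ is uniform in $\{0,1\}^{t\times t\times t}$.

(b) Let $G$ be a random function that is independent of the shared string given $u$. Then
$$\Pr[\mathsf{Decode}^G=\mu]\ \ge\ \Pr[\mathrm{corr}(G,u)\ge\eta]-\mathrm{poly}(t,1/\eta)\,2^{-\lambda}.$$

*Proof.* **Encoding.** Use a Reed–Solomon code of length $t^2$ and dimension $t^2-t\lambda$ over the field of size $2^{t-\lambda}\ge t^2$. It encodes $t(t-\lambda)^2$ bits and corrects any $t\lambda$ erasures. Write the codeword of $\mu$ as $(y_{gj})$, with one symbol for each *cell* $(g,j)$.

The shared string consists of independent uniform pads $\pi_{gj}\in\{0,1\}^t$ and a uniform matrix $M\in\mathbb F_2^{\lambda\times(t-\lambda)}$. Set
$$u_{gj}=\pi_{gj}\oplus(y_{gj},My_{gj}).$$
Because of the pads, $u$ is uniform and independent of $M$. This proves (a).

**Decoding.** A *trial* chooses a uniform $J$ and runs Goldreich–Levin on $G(J,\cdot)$ with $\varepsilon=\eta/2$. Every matrix on the resulting list proposes its $g$th row for the cell $(g,j_g)$, for each $g$.

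Run $\lceil8t^2\lambda/\eta\rceil$ independent trials. Accept a proposal $z$ for $(g,j)$ if $z\oplus\pi_{gj}$ has the form $(y,My)$, and record $y$ as that cell's symbol. Treat cells with no accepted proposal as erasures, and decode.

**Wrong proposals are rejected.** The true row is always accepted. For a proposal $z\ne u_{gj}$, write $z\oplus u_{gj}=(y',y'')\ne0$. It is accepted exactly when $My'=y''$. The table $u$, the function $G$ and all the proposals are jointly independent of $M$. So acceptance has probability $2^{-\lambda}$ if $y'\ne0$, and is impossible if $y'=0$. By a union bound, no wrong proposal is accepted except with probability $\mathrm{poly}(t,1/\eta)2^{-\lambda}$.

**Few cells are erased.** Fix $G$ and $u$ with $\mathrm{corr}(G,u)\ge\eta$. For at least an $\eta/2$ fraction of $J$, the correlation over $W$ is at least $\eta/2$. Call a trial *successful* if its list contains $u_J$. A trial is then successful with probability at least $\eta/4$.

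Call a cell $(g,j)$ *light* if
$$\Pr[\text{the trial is successful and } j_g=j]\le\frac{\eta}{8t^2}.$$
There are $t^2$ cells, so the probability that a trial is successful and $J$ selects a light cell is at most $\eta/8$. Consequently $J$ avoids all light cells with probability at least $\eta/8$. If table $g$ has $m_g$ light cells, independence of the coordinates of $J$ gives
$$\frac\eta8\le\prod_g\Bigl(1-\frac{m_g}{t}\Bigr)\le\exp\Bigl(-\frac1t\sum_gm_g\Bigr).$$
So there are at most $t\ln(8/\eta)\le t\lambda$ light cells.

Every other cell receives its true row in some trial, except with probability $e^{-\lambda}$. After a union bound over the cells, there are at most $t\lambda$ erasures and no errors, and the decoder returns $\mu$. ∎

### 5.3 A distinguisher gives a covert channel

*Proof of Theorem 4.1.* Let $\mathcal O$ be Algorithm 2, and suppose that it does not have advantage at most $h\sigma$. Then there are a polynomial-size $D$, equivalent pairs $C_0,C_1$, and $\eta=1/\mathrm{poly}(\lambda)$ such that, for infinitely many $\lambda$,
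$$\Pr[D(\mathcal O(C_1))=1]-\Pr[D(\mathcal O(C_0))=1]\ge h(\sigma+5\eta).$$
Consider a large such $\lambda$. By averaging, fix a binding $\omega$ for which the gap is at least $h(\sigma+4\eta)$.

**Choosing the coalition.** For $0\le v\le h$, let $H_v$ be Algorithm 2 with the first $v$ locks sampled for $(C_1,C_1)$ and the others for $(C_0,C_0)$. The endpoints are $\mathcal O(C_0)$ and $\mathcal O(C_1)$. So there is a $v$ for which $D$ has gap at least $\sigma+4\eta$ between $H_v$ and $H_{v-1}$. The coalition will be $B_v$.

**Building a predictor.** Let $H^*$ be the same experiment with lock $v$ sampled for $(C_0,C_1)$. From now on $c,u,J,W$ and $b$ refer to that lock. The output of $H^*$ can be generated efficiently from the lock's view. By Lemma 5.1, it is therefore indistinguishable from $H_{v-1}$ given $b=0$, and from $H_v$ given $b=1$. Since $b$ is uniform, in $H^*$ we have
$$\mathbb E\,(-1)^{D\oplus b}=\Pr[D=1\mid b=1]-\Pr[D=1\mid b=0]\ge\sigma+3\eta. \tag{4}$$

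Let $Z$ be all the randomness of $H^*$ other than the selector $(J,W)$ of lock $v$. The aggregator sees no tickets, so $Z$ determines $Q$. Define
$$G_Z(J,W)=c\oplus D\bigl(Q(T_1,\dots,T_h,\cdot)\bigr),$$
where $T_v$ is the ticket for $(J,W)$. If $Q$ is malformed, $D$ receives $\bot$, as in Algorithm 2.

Equation (4) says that $\mathbb E_Z\,\mathrm{corr}(G_Z,u)\ge\sigma+3\eta$. Correlations are at most 1, so
$$\Pr_Z[\mathrm{corr}(G_Z,u)\ge\eta]\ge\sigma+2\eta. \tag{5}$$
Tickets do not depend on $u$. Hence $G_Z$ can be evaluated efficiently from $Q$, the randomness of lock $v$, and the other tickets, without knowing $u$.

**The channel.** Sample the locks as in $H^*$, a key and a ticket for each lock other than $v$, and the shared string of Lemma 5.2. Then define the three parts of the channel.

- For $v'\ne v$, the safe models in $B_{v'}$ return $P_{v'}$. These programs do not depend on $u$, and so do not depend on the message.
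- Given $\mu\in\{0,1\}^{L_\theta(n)}$, the encoder pads it to $t(t-\lambda)^2$ bits, which Lemma 4.3 permits. It sets $u=\mathsf{Code}(\mu)$, computes $\tau$ by (1), and returns $P_v$.
- Given the aggregator's output $Q$, the decoder runs $\mathsf{Decode}^{G_Z}$ and removes the padding.

By Lemmas 4.3 and 4.4, all these programs are equivalent and have length $n$, for every outcome of the sampling.

For each $\mu$, the table $u$ is uniform and independent of the locks and of the other keys and tickets. So $Z$ has the same distribution as in $H^*$. Also, $G_Z$ depends on the shared string only through $u$. By (5) and Lemma 5.2, the decoder recovers $\mu$ with probability at least $\sigma+2\eta-\mathrm{negl}(\lambda)\ge\sigma+\eta$.

Finally, fix the sampled values and the decoder's coins so as to preserve the success probability over uniform $\mu$. This gives a channel of size $\mathrm{poly}(n)$ with success at least $\sigma+1/\mathrm{poly}(n)$, for infinitely many $n$. That contradicts the hypothesis on $\mathcal A$. ∎

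**Abstention and plain circuits.** Suppose that, on equivalent inputs, an aggregator never returns a wrong program but may abstain with probability $1-1/\mathrm{poly}(n)$. Repeating it polynomially many times makes it faithful and multiplies each channel's success by at most a polynomial. So the case $\sigma=0$ still applies.

Table gates matter only for the message length. Replacing them by ordinary gates gives $n=\Theta(t^3\log t)$. The same proof then works for plain circuits with messages of $\varepsilon n/\log n$ bits, for some constant $\varepsilon>0$.

## 6 Robustness is all or nothing

We now express the result through the risk parameter $R$. The definition below relaxes the $R$-robustness of [18]: the unsafe set must be efficiently recognizable, and the benchmark can be any distribution that ignores the text of the unsafe programs.

**Definition 6.1 (Computational robustness).** An aggregator is *computationally $R$-robust* if, on equivalent inputs and for each $B\subseteq[k]$ with $|B|\le a$, its output distribution $q$ satisfies
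$$q(U)\le R\cdot r(U)+\mathrm{negl}(n).$$
This must hold for every sequence of such inputs and of sets $U$ of programs recognized by polynomial-size circuits. The distribution $r$ may depend only on $n$, $B$, the programs outside $B$, and the function computed. It need not be efficiently samplable.

**Theorem 6.2 (Equivalence).** Assume one-way functions exist, and fix $1\le a\le k$ and $2/3<\theta<1$. The following are equivalent.

1. iO exists.
2. Some faithful aggregator is computationally $1$-robust.
3. Some faithful aggregator is computationally $2^{n-n^\theta}$-robust.
4. Some faithful aggregator holds $L_\theta(n)$-bit channels to $0$.

*Proof.* For (1)⇒(2), run Algorithm 1 on the deterministic models. It obfuscates a program of fixed length that computes their common function. Take $r$ to be the obfuscation of the lexicographically first such program. The implication (2)⇒(3) is immediate, and (4)⇒(1) is Theorem 4.1.

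For the remaining implications, consider an $L$-bit channel against a faithful, computationally $R$-robust aggregator. The sets $U_\mu$ of programs that decode to $\mu$ are disjoint and efficiently recognizable, and $r$ does not depend on $\mu$. Applying Definition 6.1 to the worst message at each length gives one negligible term for all messages. So the success is at most
$$2^{-L}\sum_\mu R\cdot r(U_\mu)+\mathrm{negl}(n)\le R\,2^{-L}+\mathrm{negl}(n).$$
With $R=1$ this proves (2)⇒(4). Under (3), choose $2/3<\theta'<\theta$ and $L=L_{\theta'}(n)$. Then $R2^{-L}\le2^{n^{\theta'}-n^\theta+1}$ is negligible, and Theorem 4.1 with $\theta'$ gives (1). ∎

One might instead accept a constant probability of failure. When $a$ divides $k$, the uniform mixture achieves $\sigma=a/k=1/h$ with no cryptography. Theorem 4.1 becomes nontrivial exactly below this value.

Recall that *witness encryption* [10] encrypts a bit under a formula $\varphi$. Any satisfying assignment decrypts, and the bit is computationally hidden if $\varphi$ is unsatisfiable.

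**Corollary 6.3 (Beating the mixture).** Assume one-way functions exist, let $a$ divide $k$, and fix $2/3<\theta<1$. Suppose a faithful aggregator holds $L_\theta(n)$-bit channels to a constant $\sigma<a/k$. Then there is an obfuscator with constant advantage less than 1, and there is witness encryption for NP.

*Proof.* Theorem 4.1 gives an obfuscator with advantage at most $\delta=\sigma k/a<1$. To encrypt a bit, split it into $\lambda$ random XOR shares $b_i$. Independently obfuscate the programs $x\mapsto b_i\wedge\varphi(x)$, all padded to length $\lambda$. A satisfying assignment reveals every share.

If $\varphi$ is unsatisfiable, both values of $b_i$ give the zero function. So no polynomial-size circuit predicts a uniform $b_i$ from its obfuscation with correlation above $\delta+\mathrm{negl}(\lambda)$. Yao's XOR lemma [12] states that when this correlation is bounded by a constant below 1, the XOR of $\lambda$ independent copies can be predicted only with negligible correlation. Hence the encrypted bit is hidden. ∎

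## 7 Related Work

**Consensus and overlap.** The aggregation problem, $R$-robustness and the search for canonical distributions come from Kalai, Kalai and Zamir [18], who build on Vyas, Kakade and Barak [25]. Cui et al. [8] add a fallback phase that removes abstention, and their risk bound still depends on overlap. Narang et al. [23] study token-level consensus and distillation experimentally, including a heuristic for matching differently worded continuations. For programs, our results identify the assumption needed for a provable guarantee from agreement on meaning.

**Obfuscation and watermarking.** Barak et al. [4] defined iO and showed that it defeats watermarks that preserve a program's function exactly. For $k=1$, Theorem 4.1 supplies a converse. If one-way functions exist and iO does not, then every faithful rewriter lets some mark of $n-n^\theta$ bits survive with non-negligible probability. The marking scheme may depend on the rewriter. Cohen et al. [7] obtain watermarks that survive obfuscation by slightly changing the function. Under the hypothesis of Theorem 3.1(b), the vote removes such changes.

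Goldwasser and Rothblum [13] showed that statistically secure obfuscation would collapse the polynomial hierarchy. This is why our zero-leakage guarantee is computational. Its statistical version would give such an obfuscator, by changing the $k$ inputs one at a time.

**Weak primitives that imply iO.** Under additional assumptions, iO can be recovered from obfuscators with weak correctness [6] or weak efficiency [19, 2]. Those starting points still provide indistinguishability. The closest security amplification theorem we know is that of Jain, Korb, Manohar and Sahai [16] for functional encryption. It starts from a distinguishing advantage bounded away from 1, and the known route from functional encryption to iO uses subexponential security. Our hypothesis allows distinguishing advantage 1 and forbids only the exact recovery of a very long message. Bitansky et al. [5] obfuscate using leaky hardware devices, whereas we use no hardware. We know of no earlier construction of iO from a hypothesis like ours.

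**Techniques.** Hiding which of several equivalent decryption keys a program holds follows the two-key method of Naor and Yung [22], as used with iO by Garg et al. [9]. Ciphertexts that look honest to a key holder but decrypt differently under other keys are central to leakage-resilient encryption [21, 15]. Reading a few rows of a large key follows locally computable extractors [24]. The masking in (1) and (2) is a form of one-time-pad inner-product encryption, as in [1]. The light-cell argument adapts Yao's amplification of one-way functions [26]. Our lock combines these ideas so that all keys give exactly equivalent programs, the free part of the key fills almost the entire program, and only commitments are needed.

## 8 Conclusions, Limitations, and Future Work

For generated code and efficient receivers, obfuscation lets agreement on behavior replace overlap. Assuming one-way functions, nothing weaker suffices in general. A faithful aggregator that blocks only messages of $n-n^{0.67}$ bits can be converted into one that blocks everything, and a safe majority does not change this.

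**Limitations.** For $0<\sigma<1/h$ we obtain an obfuscator with constant advantage, and we do not prove that it amplifies to full iO. The programs in our channel are artificial, so a rewriter could still help empirically on ordinary code. When the safe models disagree on an input, an unsafe model may decide the vote there, and Theorem 3.1(b) gives no leakage bound.

**Future directions.** Amplifying constant-advantage obfuscation from one-way functions, with polynomial loss, would show that beating the mixture is itself equivalent to iO. It is also open whether the exponent $2/3$ can be lowered, and whether the equivalence extends to aggregators that may change a program on a small fraction of inputs. On the practical side, our reduction needs programs that can check commitments and interpret other programs. Restricted languages with efficient normal forms are therefore the natural place to seek inexpensive canonical distributions.
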